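# WHEN ARE NORMAL ERRORS THE HARDEST IN LINEAR INVERSE PROBLEMS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a one-dimensional model in a linear inverse problem can be estimated consistently under normal errors, then it can be estimated consistently under i.i.d. errors with any known distribution. We determine exactly when this comparison holds for bounded linear parameters of an unconstrained model in a separable Banach space. For uniformly bounded data kernels, it holds if and only if the space is B-convex or one observation yields an estimator of location that is unbiased, with bounded variance, on some interval. For arbitrary kernels, it holds if and only if the space is finite-dimensional or the errors have finite variance. Among symmetric stable distributions, exactly those of index $1\le\alpha<2$ can be harder than the normal when the kernels are uniformly bounded. For instance, on $C[0,1]$ there are such kernels for which the whole model is consistently estimable under normal errors, while under Cauchy errors no nonconstant continuous parameter is.

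## 1. INTRODUCTION

This paper studies how the error distribution affects what can be estimated consistently in a linear inverse problem. The data are
$$X_i=\langle\kappa_i,\theta\rangle+\epsilon_i,\qquad i=1,2,\dots, \tag{1.1}$$
where the model $\theta$ lies in a separable Banach space $\mathcal T$, the data kernels $\kappa_i$ lie in its dual, and the errors are i.i.d. with a known distribution $\mu$.

Evans and Stark [6, Examples 2.13–2.16] examine (1.1) when $\theta$ ranges over a line segment. They find that normal errors are the hardest among absolutely continuous errors, and that errors with finite Fisher information are equally hard. They stress that the roughness of the error density decides the matter, and not its tails. These findings parallel Shepp's theorem [18] on translates of an i.i.d. sequence. Since the model in an inverse problem is usually infinite-dimensional, it is natural to ask whether they remain true there.

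We answer this question for bounded linear parameters, including the model itself, when $\theta$ is unconstrained. Call $\mu$ *linearizable* if some function of $t+\epsilon_1$ has mean $t$ and bounded variance for all small $t$. Theorem 5.1 shows that consistent estimability under normal errors always implies consistent estimability under $\mu$

- for uniformly bounded kernels, if and only if $\mathcal T$ is B-convex or $\mu$ is linearizable;
- for arbitrary kernels, if and only if $\mathcal T$ is finite-dimensional or $\mu$ has finite variance.

Hilbert spaces and the spaces $L_p$, $1<p<\infty$, are B-convex, while $C[0,1]$ and $L_1[0,1]$ are not. No density or moments are assumed for $\mu$. When the comparison fails and $\mu$ has a positive density, it fails completely. There are then kernels for which every continuous parameter is consistently estimable under normal errors, and only the constants are under $\mu$.

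Both tails and smoothness enter the answer. A density with power tails, whose characteristic function decreases in modulus, fails to be linearizable exactly when its variance is infinite and it is smooth in a quasi-analytic sense (Theorem 5.4). Thus, with uniformly bounded kernels, Cauchy errors can be harder than normal errors. Symmetric stable errors of index $1/2$ cannot, although their tails are heavier.

Shepp's theorem compares two models at a time, and that is not enough here: in our counterexamples the distributions of the data are pairwise singular. Donoho [5] determines the minimax risk for a linear functional over a convex set, up to a constant, under normal errors. Foucart and Paouris [7] obtain results of this kind for log-concave errors, and Harrach, Jahn and Potthast [9] study regularization from repeated measurements with non-normal errors. All three assume that the errors have a variance. Theorem 3.5 gives an upper bound of the normal order for every error distribution, when the models and kernels are bounded and the space is B-convex.

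Section 2 gives a criterion for consistency. Section 3 constructs estimators, and Section 4 constructs counterexamples. Section 5 combines the two and treats particular error distributions. Appendix A states the outside results that the proofs use.

## 2. A CRITERION FOR CONSISTENCY

### 2.1. Designs and error distributions

**Notation 2.1.** The space $\mathcal T$ is a real separable Banach space with norm $\|\cdot\|$, and its dual $\mathcal T^*$ has norm $\|\cdot\|_*$. A *design* is a sequence $K=\{\kappa_i\}\subset\mathcal T^*$. It is *bounded* if $\sup_i\|\kappa_i\|_*<\infty$. Put $K_n\theta=\{\langle\kappa_i,\theta\rangle\}_{i=1}^n$. For a finitely supported real sequence $a$, write $|a|$ for its Euclidean norm and $a\cdot K=\sum_i a_i\kappa_i$.

The distribution of the data (1.1) is $\mathbb P_\theta$. A *statistic* is a measurable function of finitely many data. We write $\epsilon$ for a generic error and $\hat\mu(\omega)=\mathbb E e^{i\omega\epsilon}$. The distance between two distributions is always the total variation distance $\sup_A|P(A)-Q(A)|$. The constants $C$ and $c$ may change from line to line.

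**Definition 2.2.** A *linear parameter* is a bounded linear map $g$ from $\mathcal T$ into a separable Banach space. A parameter $g$ is *consistently estimable* on $\Theta\subset\mathcal T$ if there are statistics $\hat g_n(X_1,\dots,X_n)$ converging to $g(\theta)$ in $\mathbb P_\theta$-probability for each $\theta\in\Theta$. Convergence in a Banach space is in norm, and $\Theta=\mathcal T$ unless we say otherwise.

The distribution $\mu$ is *no harder than normal* for a class of designs if, for each design in the class, every linear parameter that is consistently estimable under $N(0,1)$ errors is consistently estimable under $\mu$.

**Definition 2.3.** The distribution $\mu$ is *regular* if it has an almost everywhere positive density $f$ with finite Fisher information; that is, $\sqrt f$ has a weak derivative in $L_2(\mathbb R)$. It is *linearizable* if there are $r>0$ and a Borel function $\psi:\mathbb R\to\mathbb R$ such that
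$$\sup_{|t|\le r}\mathbb E\,\psi(t+\epsilon)^2<\infty\qquad\text{and}\qquad\mathbb E\,\psi(t+\epsilon)=t,\quad |t|\le r. \tag{2.1}$$

If $\mu$ has finite variance, then (2.1) holds with $\psi(x)=x-\mathbb E\epsilon$.

**Definition 2.4.** A Banach space has *type* $p$ if there is a constant $C$ such that $\mathbb E\|\sum_i\sigma_ix_i\|\le C(\sum_i\|x_i\|^p)^{1/p}$ for every finite sequence $\{x_i\}$, where the $\sigma_i$ are independent random signs. It is *B-convex* if it has type $p$ for some $p>1$.

### 2.2. A necessary condition

Under standard normal errors, the Backus–Gilbert estimator $a\cdot X$ of $a\cdot K\theta$ has standard deviation $|a|$ [2]. The next definition asks that accurately estimable functionals of this kind control $g$.

**Definition 2.5.** The design *resolves* the linear parameter $g$ if there is $M<\infty$ such that, for all $h\in\mathcal T$ and $\eta>0$,
$$\|g(h)\|\le\sup\{a\cdot Kh:\ |a|\le\eta,\ \|a\cdot K\|_*\le M\}. \tag{2.2}$$

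The category argument below is adapted from the deterministic theory of regularizable inverse operators [16].

**Theorem 2.6.** *If $\mu$ is regular and the linear parameter $g$ is consistently estimable, then the design resolves $g$.*

*Proof.* Let $\{\hat g_n\}$ be consistent, and let $E_n$ be the event $\{\|\hat g_n\|\le\|g\|+1\}$. Because $\mu$ has a density, $\mathbb P_\theta(E_n)$ is continuous in $\theta$. The closed sets
$$A_N=\{\theta:\|\theta\|\le1,\ \mathbb P_\theta(E_n)\ge\tfrac12\text{ for all }n\ge N\}$$
cover the unit ball. By Baire's theorem, some $A_N$ contains a closed ball with center $\theta_0$ and radius $\rho>0$.

For $H>0$, define the seminorm
$$p_H(h)=\sup\{a\cdot Kh:\ \rho\|a\cdot K\|_*+H|a|\le1\}.$$
Suppose that $p_H(h)\le1$. On $\mathbb R^n$, the function $a\mapsto\rho\|a\cdot K\|_*+H|a|$ is the support function of $\{K_nh'+v:\|h'\|\le\rho,\ |v|\le H\}$. Hence $K_nh$ lies in the closure of that set, and there is $h_n$ with $\|h_n\|\le\rho$ and $|K_nh-K_nh_n|\le H+1$.

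For $n\ge N$ we have $\mathbb P_{\theta_0+h_n}(E_n)\ge\frac12$. By Lemma A.1, $\mathbb P_{\theta_0+h}(E_n)$ does not tend to zero. Consistency then forces $\|g(\theta_0+h)\|\le\|g\|+1$, so that $\|g(h)\|\le D:=2\|g\|+1$.

By homogeneity, $\|g(h)\|\le Dp_H(h)$ for all $h$. Taking $H=D/\eta$ gives (2.2) with $M=D/\rho$. ∎

### 2.3. A sufficient condition

The converse needs a substitute for $a\cdot X$, which may be useless when the errors have no variance.

**Definition 2.7.** The pair $(K,\mu)$ has the *Backus–Gilbert property* if the following holds. Whenever $F_1,F_2,\dots$ are finite sets of finitely supported sequences with $\sum_{a\in F_m}|a|^2\to0$, there are statistics $\hat L_{m,a}$ such that
$$\max_{a\in F_m}|\hat L_{m,a}-a\cdot K\theta|\to0$$
in $\mathbb P_\theta$-probability for every $\theta\in\mathcal T$.

We pass from functionals to parameters by minimum distance estimation, as in Yatracos [20].

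**Lemma 2.8.** *Let $\{x_j\}$ be dense in $\Theta$, let $g$ be a linear parameter, and let $M<\infty$. Suppose that for each $m$ there is a finite set $G_m$ of functionals of norm at most $M$ such that*
$$\|g(x_j-x_l)\|\le2\max_{\lambda\in G_m}|\langle\lambda,x_j-x_l\rangle|,\qquad j,l\le m.$$
*Suppose also that there are statistics $\hat\lambda_m$ for which $W_m=\max_{\lambda\in G_m}|\hat\lambda_m-\langle\lambda,\theta\rangle|$ tends to zero in probability for each $\theta\in\Theta$. Then $g$ is consistently estimable on $\Theta$.*

*Proof.* Let $\hat\jmath$ be the first minimizer over $j\le m$ of $D(j)=\max_{\lambda\in G_m}|\hat\lambda_m-\langle\lambda,x_j\rangle|$. For every $j\le m$,
$$\|g(x_{\hat\jmath})-g(x_j)\|\le2\{D(\hat\jmath)+D(j)\}\le4W_m+4M\|\theta-x_j\|.$$
Therefore
$$\|g(x_{\hat\jmath})-g(\theta)\|\le4W_m+(4M+\|g\|)\min_{j\le m}\|\theta-x_j\|,$$
which tends to zero in probability. Each stage uses finitely many data, so we may let $m$ grow slowly with $n$. ∎

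**Theorem 2.9.** *If $(K,\mu)$ has the Backus–Gilbert property, then every linear parameter that the design resolves is consistently estimable.*

*Proof.* Let $\{x_j\}$ be dense in $\mathcal T$. For each pair $j,l\le m$, use (2.2) to choose $a$ with $|a|\le m^{-2}$, $\|a\cdot K\|_*\le M$ and $2a\cdot K(x_j-x_l)\ge\|g(x_j-x_l)\|$. These choices form a set $F_m$ with $\sum_{a\in F_m}|a|^2\le m^{-2}$. Apply Lemma 2.8 with $G_m=\{a\cdot K:a\in F_m\}$. ∎

In reflexive spaces the criterion for estimating the model is simpler, and it allows constraints.

**Theorem 2.10.** *Suppose that $\mathcal T$ is reflexive, that $\Theta$ is closed and convex, and that $(K,\mu)$ has the Backus–Gilbert property. If*
$$\sum_i\langle\kappa_i,\theta-\theta'\rangle^2=\infty\quad\text{for all distinct }\theta,\theta'\in\Theta, \tag{2.3}$$
*then the model is consistently estimable on $\Theta$. If $\mu$ is regular, (2.3) is also necessary.*

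*Proof.* Necessity follows from Lemma A.1.

For sufficiency, let $\{x_j\}$ be dense in $\Theta$. Put $\Theta_m=\{\theta\in\Theta:\|\theta-x_1\|\le m\}$ and $\eta=m^{-2}$. The set $H=\Theta_m-\Theta_m$ is convex, symmetric and weakly compact. Given $\lambda\in\mathcal T^*$, the weakly closed sets
$$\{h\in H:\langle\lambda,h\rangle-\eta|K_nh|\ge\eta\}$$
decrease with $n$. By (2.3) their intersection is empty, so one of them is empty. The minimax theorem then gives $a$ with $|a|\le\eta$ and $\langle\lambda-a\cdot K,h\rangle\le\eta$ for all $h\in H$. Hence, on $\Theta_m$, the value $\langle\lambda,\theta\rangle$ is within $\eta$ of $a\cdot K\theta+\langle\lambda-a\cdot K,x_1\rangle$.

Do this for a unit norming functional of each difference $x_j-x_l$, $j,l\le m$. The Backus–Gilbert property and Lemma 2.8 complete the proof. ∎

## 3. BACKUS–GILBERT ESTIMATES WITHOUT MOMENTS

This section establishes the Backus–Gilbert property in four cases.

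### 3.1. Arbitrary designs

**Theorem 3.1.** *If $\mu$ has finite variance or $\mathcal T$ has finite dimension, then $(K,\mu)$ has the Backus–Gilbert property for every design $K$.*

*Proof.* In the first case, use $\sum_ia_i(X_i-\mathbb E\epsilon)$.

Suppose that $\dim\mathcal T=d$. We use Huber's estimator [10] with a large threshold $c$. Let $\chi(x)=\max(-c,\min(x,c))$, and let $\rho$ be a primitive of $\chi-\mathbb E\chi(\epsilon)$. For large $c$, the convex function $\rho$ tends to infinity at both ends of the line.

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $V=K_n\mathcal T$. Let $\hat t$ be the minimizer of least norm of $\sum_{i\le n}\rho(X_i-v_i)$ over $v\in V$. Put
$$\xi=\{\rho'(\epsilon_i)\}_{i\le n},\qquad W=\sum_{i\le n}\Pi_{ii}1\{|\epsilon_i|>c/2\}.$$
If $v\in V$ and $|v|=c/2$, then $v_i^2\le\Pi_{ii}|v|^2$. Since $\rho''=1$ on $(-c,c)$,
$$\sum_i\{\rho(\epsilon_i-v_i)-\rho(\epsilon_i)\}\ge-\xi\cdot v+\tfrac12\sum_iv_i^21\{|\epsilon_i|\le c/2\}\ge-\frac c2|\Pi\xi|+\frac{c^2}8(1-W).$$
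The right side is positive when $|\Pi\xi|<c/8$ and $W\le\frac12$. In that case convexity gives $|\hat t-K_n\theta|<c/2$. By Markov's inequality,
$$\mathbb P_\theta\{|\hat t-K_n\theta|\ge c/2\}\le64d\,\mathbb E\min(\epsilon^2/c^2,1)+2d\,\mathbb P\{|\epsilon|>c/2\}.$$
This bound does not involve $n$, and it tends to zero as $c\to\infty$.

At stage $m$, take $n$ beyond the supports of the elements of $F_m$. Take $c=c_m\to\infty$ with $c_m\max_{a\in F_m}|a|\to0$, and set $\hat L_{m,a}=a\cdot\hat t$. ∎

### 3.2. Linearizable errors

For the rest of this section the design is bounded. Rescaling the norm of $\mathcal T$, we may assume that $\|\kappa_i\|_*\le1$. Write $t_i=\langle\kappa_i,\theta\rangle$.

We use pairwise tests in the manner of Le Cam and Birgé [4]. Given sequences $v,w$ and a finite set $I$ of indices, say that $v$ *beats* $w$ on $I$ if
$$\sum_{i\in I}\operatorname{sgn}(v_i-w_i)\Big\{\arctan\Big(X_i-\frac{v_i+w_i}2\Big)-\mathbb E\arctan\epsilon\Big\}>0.$$
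Two sequences cannot beat each other on the same set.

**Lemma 3.2.** *For each $R>0$ there is $c=c(\mu,R)>0$ with the following property. Suppose that $0<\eta\le R$, and that $|v_i-t_i|\le\eta$ and $|v_i-w_i|\ge4\eta$ for all $i\in I$. Then $v$ beats $w$ on $I$ with probability at least $1-\exp(-c\eta^2\#I)$.*

*Proof.* The function $s\mapsto\mathbb E\arctan(s+\epsilon)$ has a continuous positive derivative. Also, $\operatorname{sgn}(v_i-w_i)\{t_i-(v_i+w_i)/2\}\ge\eta$. Hence each summand has mean at least $c\eta$. The summands are independent and have range $\pi$, so Hoeffding's inequality applies. ∎

**Theorem 3.3.** *If the design is bounded and $\mu$ is linearizable, then $(K,\mu)$ has the Backus–Gilbert property.*

*Proof.* Take $r$ and $\psi$ from (2.1), put $\eta=r/5$, and let $\{x_j\}$ be dense in $\mathcal T$. Write $v^j_i=\langle\kappa_i,x_j\rangle$. Call $j$ and $l$ *far apart* if $|v_i^j-v_i^l|\ge4\eta$ for infinitely many $i$.

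At stage $m$, test each far-apart pair $j,l\le m$ on the first $m$ such indices. Let $\hat\jmath_m$ be the least $j\le m$ for which $v^j$ is unbeaten, or $1$ if there is none. Define
$$\hat L_a^j=\sum_ia_i\{v_i^j+\psi(X_i-v_i^j)\},\qquad\hat L_{m,a}=\hat L_a^{\hat\jmath_m}.$$

Fix $\theta$, and choose $j^*$ with $\|x_{j^*}-\theta\|\le\eta$. By Lemma 3.2, $v^{j^*}$ wins all its tests with probability tending to one. When it does, $\hat\jmath_m$ belongs to the finite set $J$ of indices $j\le j^*$ that are not far apart from $j^*$.

If $j\in J$, there is $i_0$ such that $|t_i-v_i^j|\le r$ for $i>i_0$. Hence $\hat L_a^j-a\cdot K\theta=\sum_ia_i\zeta_i$, where the $\zeta_i$ are independent and, for $i>i_0$, have mean zero and bounded variance. The terms with $i\le i_0$ contribute at most $|a|\sum_{i\le i_0}|\zeta_i|$. For the others,
$$\mathbb E\max_{a\in F_m}\Big(\sum_{i>i_0}a_i\zeta_i\Big)^2\le C\sum_{a\in F_m}|a|^2\to0.$$
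Since $J$ is finite, the result follows. ∎

### 3.3. B-convex spaces

If $\mu$ is not linearizable, a correction of the form $\psi(X_i-v_i)$ leaves a bias. In a B-convex space we can predict $t_i$ from earlier data so well that the total bias is harmless. The predictor is a noisy version of the halving algorithm [13].

**Lemma 3.4.** *Let $\mathcal T$ be B-convex and let $R>0$. There are an integer $k\ge1$ and a constant $C$, depending only on $\mathcal T$, $\mu$ and $R$, with the following property. For any $\kappa_1,\dots,\kappa_n$ of norm at most one, there are statistics $\hat t_i=\hat t_i(X_1,\dots,X_{i-1})$ such that*
$$\Big\|\sum_{i=1}^n|\hat t_i-t_i|^k\Big\|_{L_2(\mathbb P_\theta)}\le C\log^4(2n),\qquad\|\theta\|\le R.$$

*Proof.* By Theorem A.2, $\mathcal T^*$ has some type $p>1$. Put $q=p/(p-1)$ and $S=\{K_n\theta:\|\theta\|\le R\}$.

We first bound the size of a net for $S$, using the relation between type and shattering found in [14]. Suppose that $S$ $\gamma$-shatters $I$ at levels $\{s_i\}$, in the sense of Theorem A.3. For every choice of signs,
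$$\gamma\,\#I\le R\Big\|\sum_{i\in I}\sigma_i\kappa_i\Big\|_*-\sum_{i\in I}\sigma_is_i.$$
Averaging over the signs gives $\#I\le(CR/\gamma)^q$. By Theorem A.3, for $0<\eta\le R$ the set $S$ has an $\eta$-net $V$ in the maximum norm with
$$\log\#V\le C\eta^{-q-1}\log^2(2n). \tag{3.1}$$

Next we predict at the single scale $\eta$. With $c$ from Lemma 3.2, let $L=\lceil c^{-1}\eta^{-2}\log(2n^2\#V)\rceil$. If $v,w\in V$ differ by at least $4\eta$ at $L$ or more indices, test them on the first $L$ of these. Discard a vector as soon as it has been beaten. Let $V_i$ be the set that remains after $X_1,\dots,X_{i-1}$ have been seen. Let $p_i$ be the lower median of the values $v_i$, $v\in V_i$, counted with multiplicity, or $0$ if $V_i$ is empty. Call $i$ a *mistake* if $|p_i-t_i|\ge5\eta$, and let $M_\eta$ be the number of mistakes.

Choose $v^*\in V$ within $\eta$ of $K_n\theta$. With probability at least $1-n^{-2}$, it wins all its tests. On this event every $V_i$ is nonempty. Moreover, for each $v$ there are at most $L$ indices $i$ at which $v\in V_i$ and $|v_i-v_i^*|\ge4\eta$. At a mistake, at least half the members of $V_i$ satisfy this inequality. So, for any mistakes $i_1<\dots<i_{4L}$,
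$$2L\,\#V_{i_{4L}}\le\tfrac12\sum_{j=1}^{4L}\#V_{i_j}\le L\,\#V_{i_1}.$$
Every $4L$ mistakes therefore halve the remaining set, and $M_\eta\le4L(1+\log_2\#V)$. Off this event, $M_\eta\le n$. Together with (3.1), these bounds give
$$\|M_\eta\|_{L_2(\mathbb P_\theta)}\le C\eta^{-2q-4}\log^4(2n). \tag{3.2}$$

Finally we combine the scales $\eta_j=2^{-j}R$, $1\le j\le n$. Let $I_{i,0}=[-R,R]$, and let $I_{i,j}$ be the closed interval of radius $5\eta_j$ about the prediction of $t_i$ at scale $\eta_j$. Let $\hat t_i$ be the left endpoint of the last nonempty set among $\bigcap_{l\le j}I_{i,l}$, $0\le j\le n$.

If $j$ is the first scale at which $i$ is a mistake, then $t_i$ and $\hat t_i$ both lie in $I_{i,j-1}$, so $|\hat t_i-t_i|\le20\eta_j$. If there is no such scale, $|\hat t_i-t_i|\le10\eta_n$. Hence
$$\sum_i|\hat t_i-t_i|^k\le n(10\eta_n)^k+\sum_{j=1}^n(20\eta_j)^kM_{\eta_j}.$$
Take $k\ge2q+5$ and apply (3.2). ∎

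**Theorem 3.5.** *Let $\mathcal T$ be B-convex, let $\mu$ be any distribution, and let $R>0$. There is $C=C(\mathcal T,\mu,R)$ such that, for every $n$, all $\kappa_1,\dots,\kappa_n$ of norm at most one and every $a\in\mathbb R^n$, some statistic $\hat L(X_1,\dots,X_n)$ satisfies*
$$\sup_{\|\theta\|\le R}\mathbb E_\theta(\hat L-a\cdot K\theta)^2\le C|a|^2. \tag{3.3}$$
*Consequently, $(K,\mu)$ has the Backus–Gilbert property for every bounded design $K$.*

*Proof.* Take $k$ from Lemma 3.4. Choose distinct $\omega_1,\dots,\omega_k>0$ so small that $\hat\mu(\omega_j)\ne0$. Solving a Vandermonde system, choose real $c_j$ such that
$$\phi(s):=\sum_jc_j\sin(\omega_js)=s+O(|s|^{2k+1})\quad\text{as }s\to0.$$
Then $|\phi(s)-s|\le C|s|^k$ for all real $s$. The bounded function $\psi(x)=\sum_jc_j\operatorname{Im}\{e^{i\omega_jx}/\hat\mu(\omega_j)\}$ satisfies $\mathbb E\psi(s+\epsilon)=\phi(s)$.

We may assume that $|a|=1$. Divide the support of $a$ into the sets $A_l=\{i:2^{-l}<|a_i|\le2^{1-l}\}$, $l\ge1$, and note that $\#A_l\le4^l$. Apply Lemma 3.4 within each $A_l$ separately, and form the one-step estimator
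$$\hat L=\sum_ia_i\{\hat t_i+\psi(X_i-\hat t_i)\}.$$
With $s_i=t_i-\hat t_i$, its error is
$$\sum_ia_i\{\psi(s_i+\epsilon_i)-\phi(s_i)\}+\sum_ia_i\{\phi(s_i)-s_i\}.$$
Each $s_i$ depends only on earlier data. The first sum is therefore a sum of martingale differences, and its $L_2$ norm is at most $\sup|\psi|$. By Lemma 3.4, the second sum has $L_2$ norm at most $C\sum_l2^{1-l}\log^4(2\cdot4^l)<\infty$. This proves (3.3).

For the last assertion, use (3.3) with $R=R_m$, where $R_m\to\infty$ so slowly that $C(\mathcal T,\mu,R_m)\sum_{a\in F_m}|a|^2\to0$. ∎

**Remark 3.6.** Under the hypotheses of Theorem 3.5, replace $a\cdot X$ by $\hat L$ in any affine estimator of a linear functional. It follows that, on any subset of the ball of radius $R$, the minimax mean squared error under $\mu$ is at most a constant times the minimax affine risk under standard normal errors. The latter is the quantity studied in [5].

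## 4. PROBLEMS IN WHICH NORMAL ERRORS ARE NOT THE HARDEST

### 4.1. Hiding an average

An average of $N$ observations with normal errors reveals any change in its mean much larger than $N^{-1/2}$. With other errors, nuisance parameters can conceal such a change. We begin with a dual form of (2.1). The Hilbert space argument is that of Barankin [3]; see also van der Vaart [19].

**Lemma 4.1.** *Suppose that $\mu$ is not linearizable. Let $s,\beta>0$, and let $\tau$ be uniform on $[-s,s]$ and independent of $\epsilon$. Write $Sh=\mathbb E[h(\tau)\mid\tau+\epsilon]$. There is a bounded Borel function $h$ such that*
$$\mathbb Eh(\tau)=0,\qquad\mathbb E[\tau h(\tau)]=1,\qquad\|Sh\|_2\le\beta.$$

*Proof.* Otherwise, $|\mathbb E[\tau h(\tau)]|\le\beta^{-1}\|Sh\|_2$ for all bounded $h$ with mean zero. Centering $h$ leaves the left side unchanged and does not increase the right side, so the inequality holds for all bounded $h$.

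By the Riesz representation theorem, there is $\psi_0$ with $\mathbb E\psi_0(\tau+\epsilon)^2<\infty$ and $\mathbb E[\tau h(\tau)]=\mathbb E[\psi_0(\tau+\epsilon)h(\tau)]$ for all such $h$. Thus $\mathbb E\psi_0(t+\epsilon)=t$ for almost every $t\in[-s,s]$.

Put $\psi(x)=s^{-1}\int_{-s/2}^{s/2}\psi_0(x+z)\,dz$ where the integral exists, and $\psi(x)=0$ elsewhere. For every $|t|\le s/2$, Jensen's inequality and Fubini's theorem give
$$\mathbb E\psi(t+\epsilon)^2\le2\,\mathbb E\psi_0(\tau+\epsilon)^2,\qquad\mathbb E\psi(t+\epsilon)=t.$$
So $\mu$ is linearizable, a contradiction. ∎

**Lemma 4.2.** *Suppose that $\mu$ has infinite variance, and let $r>0$ and $0<\eta<1$. There are $N\ge\eta^{-2}$, $\Lambda<\infty$ and a distribution $Q$ on $\mathbb R^N$ with the following property. For each $|y|\le1/\eta$ there is a random vector $(w_0,\dots,w_N)$, independent of the errors, with $|w_0|\le r$ and $\max_{i\ge1}|w_i|\le\Lambda$, such that the distribution of*
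$$\Big\{\frac y{\eta\sqrt N}+w_i-\bar w+\frac{w_0}{\sqrt N}+\epsilon_i\Big\}_{i=1}^N,\qquad\bar w=\frac1N\sum_{i=1}^Nw_i, \tag{4.1}$$
*is within $\eta$ of $Q$. The distribution of $(w_0,\dots,w_N)$ depends measurably on $y$. If $\mu$ is not linearizable, we may take $\Lambda=r$.*

*Proof.* Suppose first that $\mu$ is not linearizable. Put $s=r\sqrt{\eta/2}$, choose $\beta$ with $\exp(\eta^{-4}\beta^2)-1\le\eta^2$, and take $\tau$ and $h$ from Lemma 4.1. Let $b=1/(\eta\sqrt N)$, where $N\ge\eta^{-2}$ is so large that $b\sup|h|\le\eta$.

Let $w_1,\dots,w_N$ be i.i.d. with density $1+byh$ relative to the distribution of $\tau$. They have mean $by$ and variance at most $s^2$. Let $w_0=\sqrt N(\bar w-by)$ if this has modulus at most $r$, and let $w_0=0$ otherwise. By Chebyshev's inequality, (4.1) equals $\{w_i+\epsilon_i\}$ with probability at least $1-\eta/2$.

Let $Q$ be the distribution of $N$ independent copies of $\tau+\epsilon$. Each $w_i+\epsilon_i$ has density $1+by\,Sh$ relative to the distribution of $\tau+\epsilon$. The chi-squared divergence of $\{w_i+\epsilon_i\}$ from $Q$ is therefore
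$$(1+b^2y^2\|Sh\|_2^2)^N-1\le\exp(\eta^{-4}\beta^2)-1\le\eta^2.$$
Its distance from $Q$ is thus at most $\eta/2$, which proves this case.

Now assume only that the variance is infinite. Let $w_0$ be uniform on $[-r,r]$, and put $Y_N=w_0+N^{-1/2}\sum_{i\le N}\epsilon_i$. We claim that the distance between the distributions of $Y_N$ and $Y_N+z$ tends to zero, uniformly in $|z|\le\eta^{-2}$.

Fix a large $c$, and condition on which errors fall outside $[-c,c]$ and on their values. Almost surely, the recentered conditional distribution of $N^{-1/2}\sum_{i\le N}\epsilon_i$ converges weakly to $N(0,\sigma_c^2)$, where
$$\sigma_c^2=\mu([-c,c])\operatorname{Var}(\epsilon\mid|\epsilon|\le c).$$
Adding $w_0$ makes the densities converge pointwise, so Scheffé's lemma gives convergence in total variation. Averaging over the conditioning, the upper limit of the distance in the claim is at most $\eta^{-2}/\sigma_c$. Since $\sigma_c\to\infty$ as $c\to\infty$, the claim follows. Fix $N\ge\eta^{-2}$ for which that distance is at most $\eta/2$.

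Let $w=(w_1,\dots,w_N)$ be independent of $w_0$ and uniform on the ball of radius $\Lambda$ in the hyperplane $\{\bar w=0\}$. Let $\Pi$ be the orthogonal projection onto that hyperplane. The vector (4.1) is determined by its normalized sum $Y_N+y/\eta$ and its projection $w+\Pi(\epsilon_1,\dots,\epsilon_N)$.

As $\Lambda\to\infty$, the distance between $w$ and any fixed translate of it within the hyperplane tends to zero. By dominated convergence, for large $\Lambda$ we can replace the projection by $w$ at a cost of at most $\eta/2$, whatever the value of $y$. The two components are then independent. Let $Q$ be the resulting distribution for $y=0$. ∎

### 4.2. Hiding the model

We treat two cases together:

- **(a)** $\mathcal T$ is not B-convex and $\mu$ is not linearizable;
- **(b)** $\mathcal T$ is infinite-dimensional and $\mu$ has infinite variance.

The next lemma builds one block of observations.

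**Lemma 4.3.** *Assume (a) or (b). Let $E\subset\mathcal T$ be a finite-dimensional subspace, let $Z\subset\mathcal T$ be a closed subspace of finite codimension, let $\|\lambda\|_*\le1$, and let $0<\eta<1$. There are a finite list of kernels $J=\{\kappa_i\}_{i=1}^N$, a vector $a\in\mathbb R^N$, a finite-dimensional subspace $U\subset Z$ and a distribution $Q$ on $\mathbb R^N$ such that:*

1. *$|a|\le\eta$ and $\|a\cdot J-\lambda\|_*\le\eta$.*
2. *For each $x\in E$ with $\|x\|\le1/\eta$, there is a random $u\in U$, independent of the errors, such that $\|u\|\le\eta$ and the distribution of $J(x+u)+(\epsilon_1,\dots,\epsilon_N)$ is within $\eta$ of $Q$. The distribution of $u$ depends measurably on $x$.*
3. *In case (a), $\|\kappa_i\|_*\le4$ for all $i$.*

*Proof.* Shrinking $Z$, we may assume that $Z\subset\ker\lambda$ and $Z\cap E=\{0\}$. Let $P$ be a bounded projection onto $Z$ that vanishes on $E$. Put $r=\eta/(3\|P\|)$, and take $N$, $\Lambda$ and $Q$ from Lemma 4.2, with $\Lambda=r$ in case (a).

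We claim that there are $q_0,\dots,q_N\in Z^*$ with $\|q_0\|\le1$, and a continuous map $\ell$ from $[-r,r]\times[-\Lambda,\Lambda]^N$ into a finite-dimensional subspace $U\subset Z$, such that
$$\langle q_i,\ell(w)\rangle=w_i\quad(0\le i\le N),\qquad\|\ell(w)\|\le3r. \tag{4.2}$$

In case (a), $Z$ is not B-convex, because adding a finite-dimensional summand preserves type. By Theorem A.2, there are $q_0,\dots,q_N$ in the unit ball of $Z^*$ with $\|\sum c_iq_i\|\ge\frac12\sum|c_i|$ for all real $c_i$. By separation, the image of the unit ball of $Z$ under $(q_0,\dots,q_N)$ contains the open cube $(-\frac12,\frac12)^{N+1}$. Each vertex of $[-r,r]^{N+1}$ therefore has a preimage of norm at most $3r$. Multilinear interpolation of these preimages gives $\ell$.

In case (b), choose a biorthogonal system $\{(z_i,q_i)\}_{i=0}^N$ in $Z\times Z^*$ with $\|z_0\|=\|q_0\|=1$. Rescale the other pairs so that $\Lambda\sum_{i\ge1}\|z_i\|\le r$, and put $\ell(w)=\sum_iw_iz_i$. This proves the claim.

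Let $\tilde q_i=q_i\circ P/\|P\|$, and define
$$\kappa_i=\frac\lambda{\eta\sqrt N}+\tilde q_i-\frac1N\sum_{l=1}^N\tilde q_l+\frac{\tilde q_0}{\sqrt N},\qquad a=\frac\eta{\sqrt N}(1,\dots,1).$$
Then $|a|=\eta$ and $a\cdot J=\lambda+\eta\tilde q_0$, which gives the first assertion. The third follows from $N\ge\eta^{-2}$.

For the second, take $w$ from Lemma 4.2 with $y=\langle\lambda,x\rangle$, and put $u=\|P\|\ell(w)$. By (4.2), $\|u\|\le\eta$ and $\langle\tilde q_i,x+u\rangle=w_i$. Also $\langle\lambda,x+u\rangle=y$. The data are therefore exactly (4.1). ∎

The perturbation that conceals the model from one block is itself concealed from the next. Repeating this hides everything.

**Theorem 4.4.** *Assume (a) or (b). There is a design, bounded in case (a), with the following properties.*

1. *Under normal errors, the model is consistently estimable in norm.*
2. *Under $\mu$, some bounded linear functional is not consistently estimable.*
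3. *If $\mu$ has an almost everywhere positive density, then under $\mu$ no nonconstant continuous map from $\mathcal T$ to a separable metric space is consistently estimable.*

*Proof.* Let $\{x_k\}$ be dense in $\mathcal T$, with $\|x_1\|=1$. Choose $\{\lambda_k\}$ in the unit ball of $\mathcal T^*$ such that $\limsup_k\langle\lambda_k,h\rangle=\|h\|$ for every $h$. It suffices to repeat each member of a countable norming set infinitely often. Put $\eta_k=2^{-k-2}$.

Recursively, obtain $J_k$, $a_k$, $U_k$ and $Q_k$ by applying Lemma 4.3 to $\lambda_k$, $\eta_k$ and
$$E_k=\operatorname{span}\{x_1,\dots,x_k\}+\sum_{l<k}U_l,\qquad Z_k=\bigcap_{l<k}\ker J_l.$$
The design consists of the blocks $J_1,J_2,\dots$ in succession.

By the first assertion of Lemma 4.3, this design resolves the identity with $M=2$. Theorems 2.9 and 3.1 then give assertion 1.

Now let the errors have distribution $\mu$. Fix $m$ and a point $x\in E_m$ with $\|x\|+1\le1/\eta_m$. We construct a random model near $x$. Put $\theta_m=x$. For $k\ge m$, put $\theta_{k+1}=\theta_k+u_k$, where $u_k$ is drawn as in Lemma 4.3 for block $k$ and the point $\theta_k$. This is permitted because $\theta_k\in E_k$ and $\|\theta_k\|\le\|x\|+1$.

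The limit $\theta=\lim_k\theta_k$ satisfies $\|\theta-x\|\le2\eta_m$. Since $u_l\in\ker J_k$ for $l>k$,
$$J_k\theta=J_kx\quad(k<m),\qquad J_k\theta=J_k(\theta_k+u_k)\quad(k\ge m).$$
The marginal distribution of the data is therefore a product $P_x\otimes M_x$. Here $P_x$ is the distribution of the blocks before $m$ when the model is $x$, and $M_x$ is the distribution of the remaining blocks.

Given the perturbations and errors of all earlier blocks, the conditional distribution of block $k\ge m$ is within $\eta_k$ of $Q_k$. Replacing one block at a time shows that $M_x$ is within $2\eta_m$ of $\bigotimes_{k\ge m}Q_k$. For any two permitted starting points $x$ and $x'$, the distance between $M_x$ and $M_{x'}$ is thus at most $4\eta_m\le\frac12$. In particular, they are not mutually singular.

Suppose that $g$ is consistently estimable and maps the closed balls of radius $2\eta_m$ about $x$ and $x'$ into disjoint open sets $O$ and $O'$. By dominated convergence, the probability of $\{\hat g_n\in O\}$ tends to one under $P_x\otimes M_x$ and to zero under $P_{x'}\otimes M_{x'}$. These two products are then mutually singular.

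For assertion 2, take $m=1$, $x=0$ and $x'=x_1$, and let $g$ be a functional of norm one with $g(x_1)=1$. There are no earlier blocks, so the singularity just obtained is a contradiction.

For assertion 3, choose $x$ and $x'$ from the dense sequence with $g(x)\ne g(x')$, and take $m$ large. A positive density makes $P_x$ and $P_{x'}$ equivalent. The two products are then not mutually singular, which is again a contradiction. ∎

**Remark 4.5.** For this design, $\sum_i\langle\kappa_i,h\rangle^2=\infty$ for every $h\ne0$, by assertion 1 and Lemma A.1. Shepp's theorem [18] then says that the distributions $\mathbb P_\theta$ are pairwise singular under every error distribution. The obstruction cannot be seen by comparing two models.

## 5. WHICH ERRORS ARE HARDER THAN NORMAL

### 5.1. The classification

**Theorem 5.1.** *Let $\mathcal T$ be a separable Banach space and let $\mu$ be any probability distribution on $\mathbb R$.*

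1. *The distribution $\mu$ is no harder than normal for bounded designs on $\mathcal T$ if and only if $\mathcal T$ is B-convex or $\mu$ is linearizable.*
2. *The distribution $\mu$ is no harder than normal for all designs on $\mathcal T$ if and only if $\mathcal T$ is finite-dimensional or $\mu$ has finite variance.*

*If the stated condition holds and $\mu$ is regular, then, for each design in the corresponding class, the consistently estimable linear parameters are exactly those that the design resolves.*

*Proof.* The normal distribution is regular. By Theorem 2.6, the design resolves every linear parameter that is consistently estimable under normal errors. Under the stated conditions, Theorems 3.1, 3.3 and 3.5 give the Backus–Gilbert property. Theorem 2.9 then shows that the parameter is consistently estimable under $\mu$.

If the condition fails, Theorem 4.4 gives a counterexample. The last assertion combines Theorems 2.6 and 2.9. ∎

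Theorems 2.10 and 3.5 also carry the one-dimensional criterion of [6] to infinite dimensions.

**Corollary 5.2.** *Let $\Theta$ be a closed convex subset of a separable Hilbert space or of $L_p[0,1]$, $1<p<\infty$, and let the design be bounded. Then the model is consistently estimable in norm on $\Theta$ under every error distribution if and only if (2.3) holds.*

**Example 5.3.** The conclusion of Corollary 5.2 does not extend to all reflexive spaces. The $\ell_2$-sum of the spaces $\ell_\infty^n$ is reflexive but not B-convex. Take $\Theta$ to be the whole space. By Theorem 4.4 and Remark 4.5, for each non-linearizable $\mu$ some bounded design satisfies (2.3) and admits no consistent estimator of the model.

### 5.2. Tails and smoothness

It remains to recognize the linearizable distributions. Put
$$I(\mu)=\int_1^\infty\log\frac1{|\hat\mu(\omega)|}\,\frac{d\omega}{\omega^2}\in[0,\infty].$$
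Divergence of this integral is a classical quasi-analyticity condition.

**Theorem 5.4.** *Suppose that $|\hat\mu|$ is nonincreasing on $[0,\infty)$.*

1. *If $I(\mu)<\infty$, then $\mu$ is linearizable.*
2. *Suppose that $I(\mu)=\infty$ and that $\mu$ has a density $f$ lying between two positive multiples of $(1+|x|)^{-1-\alpha}$, where $\alpha>0$. Then $\mu$ is linearizable if and only if $\alpha>2$.*

*Proof.* For the first part we use Ingham's construction [11]. Monotonicity and $I(\mu)<\infty$ imply that $\hat\mu$ has no zeros. They also imply that the integers
$$n_j=2j+\big\lceil\log_2(1/|\hat\mu(2^{j+1})|)\big\rceil,\qquad j\ge1,$$
satisfy $\sum_j2^{-j}n_j<\infty$.

Let $Y$ be a sum of independent variables, of which $n_j$ are uniform on $[-2^{1-j},2^{1-j}]$ for each $j$. Then $Y$ is symmetric and bounded by some constant $A$. For $2^j\le|\omega|\le2^{j+1}$,
$$|\mathbb Ee^{i\omega Y}|\le2^{-n_j}\le4\omega^{-2}|\hat\mu(\omega)|.$$
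The function $\phi(t)=\mathbb E[(t+Y)1\{|t+Y|\le A+1\}]$ is continuous, has compact support, and equals $t$ on $[-1,1]$. Write $\phi(t)=\int e^{i\omega t}\Phi(\omega)\,d\omega$. The last display shows that $\Phi/\hat\mu$ is integrable. Hence
$$\psi(x)=\operatorname{Re}\int e^{i\omega x}\frac{\Phi(\omega)}{\hat\mu(\omega)}\,d\omega$$
is bounded, and $\mathbb E\psi(t+\epsilon)=\phi(t)$. This gives (2.1).

In the second part, $\alpha>2$ gives finite variance and hence (2.1). Conversely, suppose that (2.1) holds. Let $F$ be the convolution of $f$ with the symmetric triangular density on $[-r/2,r/2]$. Then $F$ has the same order of magnitude as $f$, and $|\hat F(\omega)|\le C\omega^{-2}|\hat\mu(\omega)|$.

Put $\beta=1+3\alpha/4$. Since $\int\psi^2f<\infty$, the Cauchy–Schwarz inequality gives $\int|\psi(x)|(1+|x|)^{-\beta}dx<\infty$. Consequently,
$$\int|\psi(t+x)|(1+|x|)^{-\beta}\,dx\le C(1+|t|)^\beta. \tag{5.1}$$
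Thus $\phi(t)=\int\psi(t+x)F(x)\,dx$ is defined for all $t$, has polynomial growth, and equals $t$ for $|t|\le r/2$. We show that $\phi(t)=t$ almost everywhere on the line.

Choose a real even Schwartz function $\zeta$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $\Lambda\ge1$, let $F_\Lambda$ and $\phi_\Lambda$ be the convolutions of $F$ and $\phi$ with $\Lambda\zeta(\Lambda\,\cdot)$. The rapid decay of $\zeta$ gives $|F-F_\Lambda|(x)\le C(1+|x|)^{-1-\alpha}$. Fourier inversion and monotonicity give $|F-F_\Lambda|\le C|\hat\mu(\Lambda)|$. Take a weighted geometric mean of these two bounds, with $\gamma=1-\beta/(1+\alpha)>0$, to obtain
$$|F-F_\Lambda|(x)\le C|\hat\mu(\Lambda)|^\gamma(1+|x|)^{-\beta}.$$
By (5.1),
$$|\phi-\phi_\Lambda|(t)\le C|\hat\mu(\Lambda)|^\gamma(1+|t|)^\beta. \tag{5.2}$$

Let $u(t)=\{\phi(t)-t\}\zeta(t)$. The Fourier transform of the integrable function $\{\phi_\Lambda(t)-t\}\zeta(t)$ vanishes for $|\omega|\ge4\Lambda$. Taking $\Lambda=|\omega|/4$ in (5.2) therefore gives
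$$|\hat u(\omega)|\le C|\hat\mu(|\omega|/4)|^\gamma,\qquad|\omega|\ge4.$$
Since $u$ vanishes on an interval and $I(\mu)=\infty$, Theorem A.4 gives $u=0$ almost everywhere. The entire function $\zeta$ has only isolated zeros, so $\phi(t)=t$ almost everywhere.

Finally, $f*F\le Cf$, because in the convolution integral at $x$ one of the two arguments has modulus at least $|x|/2$. By Jensen's inequality,
$$\int t^2f(t)\,dt=\int\phi^2f\le\int\psi^2\,(f*F)\le C\int\psi^2f<\infty.$$
Hence $\alpha>2$. ∎

**Example 5.5.** The symmetric stable distribution of index $0<\alpha<2$ has $\hat\mu(\omega)=e^{-|\omega|^\alpha}$ and a density of order $(1+|x|)^{-1-\alpha}$. Here $I(\mu)<\infty$ exactly when $\alpha<1$.

For $\alpha<1$, these errors are no harder than normal for bounded designs on any separable Banach space. For $1\le\alpha<2$, all three assertions of Theorem 4.4 hold for some bounded design on each space that is not B-convex. In particular, this applies to Cauchy errors on $C[0,1]$, $L_1[0,1]$, $c_0$ and $\ell_1$.

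**Example 5.6.** Student's distribution with $\nu>0$ degrees of freedom is a scale mixture of centered normals, so $\hat\mu$ decreases on $[0,\infty)$. Shifting the contour of integration shows that $\hat\mu$ decays exponentially. By Theorem 5.4, this distribution is linearizable if and only if $\nu>2$.

Student's distribution with $\nu=1/2$ and the symmetric stable distribution of index $1/2$ both have infinitely differentiable densities with tails of order $|x|^{-3/2}$. For bounded designs, the first can be harder than normal and the second cannot.

## 6. CONCLUSIONS

With bounded kernels in a B-convex space, a linear parameter of an unconstrained model that is consistently estimable under normal errors remains so under any known error distribution. In every other separable Banach space, this holds for exactly the linearizable distributions. Tails, which do not enter the one-dimensional comparison, can then decide whether anything at all is consistently estimable.

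## APPENDIX A. RESULTS FROM PROBABILITY AND ANALYSIS

**Lemma A.1 (Contiguity of translates).** *Let $\mu$ be regular, and let $v^n\in\mathbb R^n$ satisfy $\sup_n|v^n|\le H<\infty$. If $\mu^{\otimes n}(A_n)\to0$, then $\mu^{\otimes n}(A_n-v^n)\to0$.*

*Proof.* Write $f_t=f(\cdot-t)$. By Oosterhoff and van Zwet [15, Theorem 1], it suffices that $\sum_i\|\sqrt{f_{v_i^n}}-\sqrt f\|_2^2$ be bounded and that
$$\sum_i\int f_{v_i^n}1\{f_{v_i^n}\ge c_nf\}\to0\quad\text{whenever }c_n\to\infty.$$
The map $t\mapsto u_t=(\sqrt{f_t}-\sqrt f)/t$ extends to a continuous map from $[-H,H]$ into $L_2$. This gives the first condition.

For $c\ge4$, the set $B_t=\{f_t\ge cf\}$ satisfies $\mu(B_t)\le1/c$ and $\int_{B_t}f_t\le4t^2\int_{B_t}u_t^2$. The functions $u_t^2$ form a compact subset of $L_1$, and $f>0$ almost everywhere. Hence $\sup_{|t|\le H}\int_{B_t}u_t^2\to0$ as $c\to\infty$, which gives the second condition. ∎

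**Theorem A.2 (Giesy [8]; Pisier [17]).** *A Banach space is B-convex if and only if its dual is. It fails to be B-convex if and only if, for every $N$, its unit ball contains $q_1,\dots,q_N$ such that $\|\sum c_iq_i\|\ge\frac12\sum|c_i|$ for all real $c_i$.*

**Theorem A.3 (Alon, Ben-David, Cesa-Bianchi and Haussler [1]).** *Say that $S\subset[-R,R]^n$ $\gamma$-shatters a set $I$ of coordinates if there are levels $s_i$ such that, for every choice of signs $\sigma_i$, some $v\in S$ satisfies $\sigma_i(v_i-s_i)\ge\gamma$ for all $i\in I$. Let $0<\eta\le R$. If no set of more than $d$ coordinates is $(\eta/4)$-shattered, then $S$ has an $\eta$-net $V$ in the maximum norm with*
$$\log\#V\le C(d+1)\log^2(4Rn/\eta),$$
*where $C$ is an absolute constant.*

**Theorem A.4 (Levinson [12]).** *Let $w$ be nondecreasing, with $\int_1^\infty w(\omega)\omega^{-2}\,d\omega=\infty$. If $u\in L_1(\mathbb R)$ vanishes on an interval and $|\hat u(\omega)|\le Ce^{-w(|\omega|)}$ for all large $|\omega|$, then $u=0$ almost everywhere.*
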